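# Gradient Flow Selects One Layer: On the Explainability of Graph Convolutional Networks Narrower Than Their Training Set

Claude

*Autonomous unpublished manuscript*

The tangent kernel explains a graph convolutional network (GCN) before training. It yields one matrix, independent of the labels, that gives the contribution of each training node to each prediction. This requires the width to be large compared with the graph. We determine the explanation in the opposite regime, where the number of labeled nodes is a large multiple of the width. For a GCN with one-hot features and a smooth odd activation on a bounded-degree graph, each hidden layer has its own kernel and a score computed from the graph and the labels. We prove that gradient flow on all weights fits the labels, and that the mean prediction is regression with the kernel of the highest-scoring layer alone. This rule is proved for three-layer GCNs whenever the scores are separated, and at every depth under either of two explicit conditions. Consequently, the prediction jumps when two scores cross, and no label-independent contribution matrix can explain it.

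## 1 Introduction

Graph convolutional networks (GCNs; Kipf & Welling, 2016) are a standard tool for classifying the nodes of a partly labeled graph. A user of such a classifier would like to know which labeled nodes are responsible for a prediction. Most explanation methods answer by inspecting a network that has already been trained.

Zhou and Wang (2023) asked for an answer before training. Letting the width tend to infinity on a fixed graph, they found that the mean prediction is $\mathcal My$. Here $y$ lists the training labels, $\mathcal M=\Theta_{test,train}\Theta_{train,train}^{-1}$, and $\Theta$ is the GCN tangent kernel (GCNTK). They used $\mathcal M$ to explain small GCNs with one-hot features.

In applications, the number $n$ of labeled nodes often far exceeds the width $d$. The shared weights then collect gradients from all $n$ nodes and move quickly, so the network leaves its linearization. It is not clear that any explanation can be computed in advance in this regime.

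We show that one can, although it has a different form. The output of a GCN splits exactly into one term for each hidden layer. Training first shrinks all these terms to size $\sqrt{d/n}$. They then grow exponentially at different rates, and the fastest term fits the labels while the others are still negligible.

Our contributions are the following:

- *A layer selection theorem*. We give explicit kernels $K_l$ and scores $\lambda_l$, and prove that the mean output of the trained nonlinear GCN is regression with the kernel of largest score. All weights are trained from a gaussian initialization, and no random model of the graph or the labels is assumed.
- *A mechanism that removes nonlinearities*. When the first layer wins, the selected kernel is obtained by replacing every later activation by its mean slope. We show that strong homophily can cause this at any depth.
- *A limit to linear explanations*. The prediction can jump when labels change in other connected components. No matrix chosen without the labels describes the mean output.

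## 2 Related Work

**2.1 GCNs and Their Linearization.** Wu et al. (2019) observed that removing the activations of a GCN often preserves its accuracy. Sabanayagam, Esser, and Ghoshdastidar (2022) compared linear and nonlinear GCNs through their tangent kernels. In our result, training itself decides which activation affects the mean prediction.

**2.2 Explainability of GCNs.** Methods such as GNNExplainer (Ying, Bourgeois, You, Zitnik, & Leskovec, 2019) are applied after training. Zhou and Wang (2023) and Yang, Wu, Wipf, Sun, and Yan (2023) instead use the neural tangent kernel (NTK; Jacot, Gabriel, & Hongler, 2018) to describe how labels spread during training. The node-level equivalence theorem of Qin, Song, and Sun (2023) takes a width that grows like the tenth power of the number of nodes.

**2.3 Beyond the Tangent Kernel.** Splitting an activation into a linear part and an uncorrelated remainder is the idea behind gaussian equivalence (Pennington & Worah, 2017). Camilli, Tieplova, Bergamin, and Barbier (2025) proved a deep version for Bayes-optimal learning at proportional width. Label-dependent kernels at proportional width appear in the Bayesian theories of Li and Sompolinsky (2021) and Baglioni et al. (2026), which are approximate for nonlinear networks. These works do not treat gradient flow.

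The closest dynamical ideas are silent alignment from small initialization (Atanasov, Bordelon, & Pehlevan, 2021) and the race between pathways in gated linear networks (Saxe, Sodhani, & Lewallen, 2022). Here neither small initialization nor prescribed gates are assumed, and the competitors are the layers of one plain network. We also use a conservation law of the type in Du, Hu, and Lee (2018). Our score is a variant of kernel-target alignment (Cristianini, Shawe-Taylor, Elisseeff, & Kandola, 2001).

## 3 Preliminaries

Consider a graph with $N$ nodes and propagation matrix $A$. The training set $S$ has $n$ nodes, and $I_S$ is the coordinate projection onto it. The label vector $y$ equals $\pm1$ on $S$ and zero elsewhere. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\circ$ is the Hadamard product.

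As in the experiments of Zhou and Wang (2023), the features are one-hot. We omit biases. The GCN has $L\ge2$ hidden layers of width $d$:

$$H_1=AW,\qquad \Phi_l=\phi(H_l),\qquad H_{l+1}=A\Phi_lV_{l+1},\qquad f=H_{L+1}. \tag{3.1}$$

Here $W\in\mathbb R^{N\times d}$, $V_2,\dots,V_L\in\mathbb R^{d\times d}$, and $V_{L+1}=b\in\mathbb R^d$. Thus $L=2$ is the three-layer GCN. We use the NTK parameterization: the vector $\theta=(W,\sqrt d\,V_2,\dots,\sqrt d\,V_{L+1})$ starts from a standard gaussian $\theta_0$ and follows the gradient flow of $\frac12|I_S(f-y)|^2$. The output at time $t$ is $f_t$.

Let $\Gamma_1=\Theta_1=AA^\top$, let $\zeta_l\sim\mathcal N(0,\Gamma_l)$, and set

$$\Gamma_{l+1}=A\,\mathbb E[\phi(\zeta_l)\phi(\zeta_l)^\top]A^\top,\qquad \Theta_{l+1}=\Gamma_{l+1}+A\big(\mathbb E[\phi'(\zeta_l)\phi'(\zeta_l)^\top]\circ\Theta_l\big)A^\top. \tag{3.2}$$

The GCNTK is $\Theta_{L+1}$. Put $\mu_1=0$ and $\mu_l=\operatorname{diag}\mathbb E\phi'(\zeta_l)$ for $l\ge2$. Define $\psi_l(h)=\phi(h)-\mu_lh$, with entrywise derivative $\psi_l'$, and $Z_l=\psi_l(H_l)$. Repeatedly substituting $\Phi_l=Z_l+\mu_lH_l$ gives, for every $\theta$,

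$$f=\sum_{l=1}^LP_lZ_l\beta_l,\qquad P_L=A,\quad P_{l-1}=P_l\mu_lA,\qquad \beta_{L+1}=1,\quad\beta_l=V_{l+1}\beta_{l+1}. \tag{3.3}$$

**Definition 1.** *Let $\Psi_l=\mathbb E[\psi_l(\zeta_l)\psi_l(\zeta_l)^\top]$ and $\Xi_l=\mathbb E[\psi_l'(\zeta_l)\psi_l'(\zeta_l)^\top]\circ\Theta_l$. The covariance, kernel, score, and contribution matrix of layer $l$ are*

$$\Sigma_l=P_l\Psi_lP_l^\top,\qquad K_l=P_l\Xi_lP_l^\top,\qquad \lambda_l=\frac{y^\top K_ly}{\operatorname{tr}(I_S\Sigma_l)},\qquad \mathcal M_l=(K_l)_{:,S}\,\big((K_l)_{S,S}\big)^{-1}. \tag{3.4}$$

The matrix $\mathcal M_l$ acts on a vector through its restriction to $S$. Gaussian integration by parts gives the first two relations below. The third follows from the gaussian Poincaré inequality, $\Theta_l\succeq\Gamma_l$, and the Schur product theorem:

$$\Gamma_{L+1}=\sum_l\Sigma_l,\qquad \Theta_{L+1}=\sum_l\big(K_l+(L+1-l)\Sigma_l\big),\qquad K_l\succeq\Sigma_l. \tag{3.5}$$

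Finally, define the baseline score

$$\lambda_0=\frac{y^\top\Gamma_{L+1}y}{L\sum_l4^{L-l}\operatorname{tr}(I_S\Sigma_l)}. \tag{3.6}$$

## 4 Main Results

**4.1 Selection of a Layer When the Width Is Small.** We fix $L$, $\phi$, and a constant $C_0$, and make three assumptions.

1. The degrees and the numbers $|A_{uv}|$ are at most $C_0$, and $N\le C_0n$. Also, $A_{uv}=0$ unless $u$ and $v$ are equal or adjacent.
2. The activation is odd, smooth, and bounded together with its first three derivatives.
3. For each $l$, $(\Sigma_l)_{S,S}\succeq C_0^{-1}I$.

Assumption 3 is a layerwise, quantitative form of the usual positivity assumption on the GCNTK. For $\phi=\tanh$, it holds for every $S$ when $A^{-1}$ is bounded. To see this, bound $\Gamma_l$ and $\Psi_1$ below by their linear Hermite terms and the other $\Psi_l$ by their cubic terms.

**Theorem 1.** *Let assumptions 1 to 3 hold along a sequence of graphs, training sets, and labels with $d\to\infty$ and $n/d\to\gamma$. Suppose that, for some $\nu>0$, a layer $k$ satisfies $\lambda_k\ge\lambda_l+\nu$ for every other layer $l$. Suppose also that one of the following holds:*

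*(a) $L=2$;*

*(b) $\lambda_1\le\lambda_2\le\dots\le\lambda_L$;*

*(c) $\lambda_l\le\lambda_0-\nu$ for every layer $l\ne k$.*

*For every $\varepsilon>0$ there is $C=C(\varepsilon,\nu,C_0,L,\phi)$ such that, for $\gamma\ge C$ and every fixed $t\ge C\log\gamma$,*

$$\limsup_{d\to\infty}\ n^{-1/2}\,|\mathbb Ef_t-\mathcal M_ky|\le\varepsilon. \tag{4.1}$$

*Moreover, for any deterministic sequence of unit vectors $x$, with probability tending to one,*

$$|I_S(f_t-y)|\le\varepsilon\sqrt n,\qquad |x\cdot(f_t-\mathcal M_ky)|\le\varepsilon\sqrt n. \tag{4.2}$$

**Remark 1.** The expectation is over the initialization. As at infinite width, a single network may retain initialization noise on the test nodes. By equation 3.5, the GCNTK is a sum of $2L$ kernels, and theorem 1 says that only one of them determines the mean prediction. The scores, the selected layer, and conditions a to c can all be evaluated before training.

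**4.2 The Behavior of the Layers with Respect to Time $t$.** The proof uses a reduced system for matrices $U_l\in\mathbb R^{N\times d}$ and $V_{l+1}$, started from $U_l=0$ and the initial weights:

$$\begin{gathered}\dot U_l=r\beta_l^\top,\qquad \dot V_{l+1}=d^{-1}g_l\beta_{l+1}^\top,\qquad l=1,\dots,L,\\ E_l=P_lZ_l(\theta_0)+K_lU_l,\qquad \bar f=\sum_lE_l\beta_l,\qquad r=I_S(y-\bar f),\\ e_l=E_l^\top r,\qquad g_1=e_1,\qquad g_l=e_l+V_l^\top g_{l-1}.\end{gathered} \tag{4.3}$$

This system linearizes the features $Z_l$ but keeps the products $\beta_l$ exact. The next lemma is the form of gaussian equivalence that we need. It is proved in appendix B.

**Lemma 1.** *Under assumptions 1 and 2, if $n/d\to\gamma\in(1,\infty)$ and $t$ is fixed, then $n^{-1/2}|f_t-\bar f_t|\to0$ in probability.*

Theorem 1 is proved in appendix C, along the following lines. Write $m_l=E_l^\top y/n$, $\sigma_l=\operatorname{tr}(I_S\Sigma_l)/n$, and $\kappa_l=y^\top K_ly/n$. The initial output is nearly orthogonal to $y$, so the fast shared weights shrink every $\beta_l$ to size $O(\gamma^{-1/2})$. Afterward, $\dot m_l\approx\kappa_l\beta_l$, and the loss favors $\beta_l\approx m_l/\sigma_l$. This suggests growth at rate $\lambda_l$ for a time of order $\log\gamma$.

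The difficulty is that the $\beta_l$ are coupled by $\beta_l=V_{l+1}\beta_{l+1}$. We show that this coupling cannot carry a slower layer along with the fastest one. We must also show that it cannot cancel the initial signal of the fastest layer. Conditions a to c are used only for this second point.

**4.3 GCN Explanation Based on the Selected Kernel.** Theorem 1 gives an explanation in two steps. The labels first select a layer $k$. Training node $u$ then contributes $(\mathcal M_k)_{vu}y_u$ to the mean prediction at $v$. If $k=1$, the later activations enter only through their slopes in $P_1=A\mu_LA\cdots\mu_2A$, so propagation after the first layer is linear. The selection step cannot be avoided.

**Corollary 1.** *Let $L=2$ and $\phi=\tanh$. There are constants $c,C>0$ and a sequence of graphs and training sets satisfying assumptions 1 to 3 with the following property. If $n/d\to\gamma\ge C$ and $t\ge C\log\gamma$ is fixed, then any matrices $\mathcal M$ chosen independently of the labels satisfy*

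$$\liminf_{d\to\infty}\ \max_y\ n^{-1/2}|\mathbb Ef_t-\mathcal My|\ge c. \tag{4.4}$$

The proof is in section 5.2.

## 5 Examples

**5.1 Disjoint Cliques.** Take $\phi=\tanh$ and a disjoint union of cliques of size $q$, divisible by four. Label half of each clique. Let $A=I+(a-1)\hat A$, where $a>1$ and $\hat A$ averages over each clique. In a fraction $p$ of the cliques, all labels are $+1$. In the others, the labels sum to zero.

On a clique, each kernel has one eigenvalue on the constants and another on their orthogonal complement. Let $\omega_l$ be the limit of their ratio for $K_l$ as $q\to\infty$. Off-diagonal covariances are $O(1/q)$, so the diagonal entries of all kernels tend to their values for $A=I$. For $l\ge2$, the off-diagonal entries of $\Xi_l$ are $O(q^{-2})$. Those of $\Xi_1$ and of every $\Psi_l$ are nonnegative. Hence assumption 3 holds for large fixed $q$, and

$$\omega_1\ge a^{2L},\qquad \omega_l=a^{2(L+1-l)}\ \ (l\ge2),\qquad \lambda_l\to\lambda_l^\circ\Big(1+\frac p2(\omega_l-1)\Big), \tag{5.1}$$

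where $\lambda_l^\circ$ is the score for $A=I$. At a test node whose clique has only positive labels, $\mathcal M_ly$ tends to $(\omega_l-1)/(\omega_l+1)$.

For $p=1$ and large $q$, we have $\lambda_0\ge ca^{2L}$ and $\lambda_l\le Ca^{2L-2}$ for $l\ge2$. Thus, at any depth, condition c holds for large $a$, and the first layer is selected.

**5.2 A Discontinuous Transition.** Let $L=2$. For $A=I$, the Poincaré inequality gives $\lambda_2^\circ\ge\Theta_2/\Gamma_2=1+\lambda_1^\circ$. Fix $a$ large and then $q$ large. The affine function $p\mapsto\lambda_1-\lambda_2$ changes sign at some $p_c\in(0,1)$. Layer 2 is selected below $p_c$, and layer 1 above it. The mean prediction in a positively labeled clique therefore jumps at $p_c$, although no label in that component has changed.

To prove corollary 1, divide the cliques into a fixed number $J>2/p_c$ of nearly equal groups. Let $y^0$ sum to zero on every clique, and obtain $y^j$ by making the labels of group $j$ positive. All these labelings select layer 2. The all-positive labeling

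$$y^*=\sum_{j=1}^Jy^j-(J-1)y^0$$

selects layer 1. If $\mathcal M$ had error at most $c\sqrt n$ on all of them, theorem 1 and linearity would give $|\mathcal M_1y^*-\mathcal M_2y^*|\le2J(c+2\varepsilon)\sqrt n$ for large $d$. The left side is a fixed positive multiple of $\sqrt n$, which is a contradiction for small $c$ and $\varepsilon$. □

## 6 Conclusion

A GCN much narrower than its training set can still be explained before training. Gradient flow chooses one layer by an explicit score, and the contributions of the training nodes come from that layer's kernel. For $L\ge3$, we have not proved selection outside conditions b and c. Our limit takes $d\to\infty$ before $n/d\to\infty$, and the error is averaged over nodes. Fixed widths, ReLU activations, and general features remain open.

## Appendix A: Estimates at Initialization

Put $\delta=\sqrt{d/n}\le1$. An event has *overwhelming probability* if its complement has probability $O(d^{-p})$ for every $p$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le d^\varepsilon a$ with overwhelming probability for every $\varepsilon>0$. Our variables have moments polynomial in $d$, so such bounds pass to expectations.

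We use gaussian concentration and the following form of gaussian isoperimetry (Ledoux, 2001):

$$\Pr(\theta_0\in\Omega')\ge\tfrac14\quad\Longrightarrow\quad\Pr\big(\operatorname{dist}(\theta_0,\Omega')>1+s\big)\le e^{-s^2/2}. \tag{A.1}$$

Two kinds of symmetry preserve the law of $\theta_0$.

- A *signed permutation* of the neurons of layer $l$ acts on the columns of $H_l$, $\Phi_l$, and $Z_l$, and leaves the activations of the other layers unchanged.
- The *flip at $u$* negates the rows of $W$ within distance $L$ of node $u$. It negates row $u$ of each hidden $H_l$, $\Phi_l$, and $Z_l$. It fixes row $v$ if $v$ is *far* from $u$, meaning at distance greater than $2L$.

By oddness and induction, $\Psi_l$ and $\Xi_l$ vanish on far pairs.

With overwhelming probability, $\|V_l\|\le2+d^{-1/4}$ (Vershynin, 2010, corollary 5.35). For such $V$, the matrices $\Phi_l$ and $Z_l$ are odd and $C$-Lipschitz in $W$, with $C$ independent of $\gamma$. A net argument gives $\|\Phi_l\|\le C\sqrt N$. Thus, for some $R=R(\gamma)$, the point $\theta_0$ lies with overwhelming probability in

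$$\Omega_R=\{\theta:\ \|V_l\|\le R,\ \|\Phi_l\|\le R\sqrt d\ \text{ for all }l\}.$$

Taking differences in equation 3.1 shows that $H_l$, $\Phi_l$, $Z_l$, and $f$ are Lipschitz on $\Omega_R$ in Frobenius norm, uniformly in $d$. It also shows that a ball of radius $O(\sqrt d)$ around a point of $\Omega_R$ lies in some $\Omega_{R'}$. We write $\Omega$ for such a set with a sufficiently large constant.

Let $\hat\Gamma_{l+1}=d^{-1}A\Phi_l\Phi_l^\top A^\top$, and let $\hat\Theta^l_{uv}$ be the $d\times d$ matrix with entries $\nabla_\theta H_{l,ui}\cdot\nabla_\theta H_{l,vj}$. Then

$$|\hat\Gamma_{l+1}-\Gamma_{l+1}|_\infty+|d^{-1}Z_lZ_l^\top-\Psi_l|_\infty+|(\hat\Theta^l_{uv})_{ii}-(\Theta_l)_{uv}|\prec d^{-1/2}. \tag{A.2}$$

Indeed, given the earlier layers, the columns of $H_{l+1}$ are independent gaussians with covariance $\hat\Gamma_{l+1}$. The relevant expectations are Lipschitz in this covariance, so induction gives the first two bounds. For the third, let $w_i$ be column $i$ of $V_{l+1}$. The chain rule gives

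$$(\hat\Theta^{l+1}_{uv})_{ii}=(\hat\Gamma_{l+1})_{uv}+\sum_{u',v'}A_{uu'}A_{vv'}\,w_i^\top\operatorname{diag}(\phi'(H_{l,u'}))\,\hat\Theta^l_{u'v'}\operatorname{diag}(\phi'(H_{l,v'}))\,w_i.$$

The middle matrix is independent of $w_i$ and has norm $O_\prec(1)$. The quadratic form is therefore within $O_\prec(d^{-1/2})$ of its normalized trace, which closes the induction.

**Lemma 2.** *Let $Q$ and $x$ be deterministic, with $\|Q\|\le1$ and $|x|\le1$. With probability tending to one, and with $C$ independent of $\gamma$,*

$$\big\|Z_l^\top QZ_j-\mathbf 1_{l=j}\operatorname{tr}(Q\Psi_l)I\big\|\le C\delta n. \tag{A.3}$$

*Also, $d^{-1}|Z_l^\top x|^2-x^\top\Psi_lx$ and $d^{-1}|\Phi_L^\top A^\top x|^2-x^\top\Gamma_{L+1}x$ tend to zero in probability.*

*Proof.* By flips, $\mathbb EZ_lZ_l^\top$ and $\mathbb E\Phi_L\Phi_L^\top$ vanish on far pairs. Equation A.2 then gives the last two claims in expectation, and Lipschitz concentration on $\Omega$ gives them in probability.

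For equation A.3, condition on $V$. For unit vectors $z,z'$, the norms $|Z_lz\pm QZ_jz'|$ are $C$-Lipschitz in $W$ and have second moments at most $CN$. Polarization and a union bound over two $1/4$-nets show that $Z_l^\top QZ_j$ is within $C\sqrt{Nd}$ of its conditional mean. Far pairs do not contribute to this mean. It remains to show, for $j\le l$ and $G=\mathbb E_W[Z_{l,u}Z_{j,v}^\top]$, that

$$\mathbb E\big\|G-\mathbf 1_{l=j}(\Psi_l)_{uv}I\big\|\to0\quad\text{uniformly in }u,v. \tag{A.4}$$

The difference is zero for $l=1$. For $l\ge2$, write $Z_{l,ui}=\psi_u(X_u\cdot w_i)$, where $X=A\Phi_{l-1}$ and $w_i$ is column $i$ of $V_l$. Let primes refer to an independent copy of $W$, and put

$$k_u=\mathbb E_w[\psi_u(X_u\cdot w)\,\psi_u(X_u'\cdot w)].$$

Expand $k_u$ to third order in the covariance $X_u\cdot X_u'/d\prec d^{-1/2}$. The constant and quadratic terms vanish by oddness. The linear coefficient is a product of two means of the derivative of $\psi_u$, each $O_\prec(d^{-1/2})$ by equation A.2 and the choice of $\mu_l$. Hence $k_u\prec d^{-3/2}$.

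If $j=l$, each off-diagonal entry of $G$ has second moment $\mathbb Ek_uk_v\prec d^{-3}$, so their total Frobenius norm tends to zero. Each diagonal entry is Lipschitz in $w_i$ on $|w_i|\le2$, because $\mathbb E_W(X_u\cdot w)^2\le C|w|^2$. It therefore equals $(\Psi_l)_{uv}+O_\prec(d^{-1/2})$.

If $j<l$, then given $V_2,\dots,V_{l-1}$, the rows of $G$ are independent copies of a Lipschitz function $c(w)$. For unit $z$,

$$\mathbb E_w(c(w)\cdot z)^2=\mathbb E_{W,W'}[k_u\,(Z_{j,v}\cdot z)(Z'_{j,v}\cdot z)]\le C(\mathbb E_{W,W'}k_u^2)^{1/2}\prec d^{-3/2}.$$

Concentration then gives $\max_i|c(w_i)|\prec d^{-1/4}$. A $d\times d$ matrix with independent identically distributed rows $c_i$ satisfies

$$\mathbb E\|G\|^2\le Cd\,\|\mathbb Ec_1c_1^\top\|+C\log d\ \mathbb E\max_i|c_i|^2$$

(Vershynin, 2010, theorem 5.48). This proves equation A.4. □

## Appendix B: Proof of Lemma 1

In this appendix, constants may depend on $\gamma$ and the time horizon. The reduced system satisfies

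$$-\frac{d}{dt}\frac{|r|^2}2=\sum_l|\beta_l|^2\,r^\top K_lr+d\sum_l\|\dot V_{l+1}\|_F^2. \tag{B.1}$$

For $\theta_0\in\Omega$, it therefore stays bounded in the norm $d^{-1/2}\|U\|_F+\|V-V(0)\|_F$. Its vector field is locally Lipschitz in this norm, uniformly in $d$. Hence its Euler scheme with a small fixed step $\eta$ has error at most $C\eta$, and the iterates are $Cd^{-1/2}$-Lipschitz in $\theta_0$. The constant $C$ does not depend on $\eta$, although bounds written with $\prec$ may.

**B.1 Entrywise Bounds for the Euler Iterates.** We define *words* using the matrices at initialization.

- The vector $y$ is a node word, and $b$ is a word of layer $L$.
- If $x$ is a node word, so is $Qx$ for $Q\in\{A,A^\top,I_S,\mu_l,\Xi_l\}$, and $d^{-1}\Phi_l^\top x$ is a word of layer $l$.
- If $z$ is a word of layer $l$, then $\Phi_lz$ is a node word, and $V_lz$ and $V_{l+1}^\top z$ are words of the adjacent hidden layers.

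Since $Z_1=\Phi_1$ and $Z_l=\Phi_l-\mu_lA\Phi_{l-1}V_l$, the Euler vectors $r$, $\beta_l$, and $d^{-1}g_l$ are combinations of boundedly many words, with coefficients bounded on $\Omega$. We claim that node words $x$ and layer words $z$ satisfy

$$|x|_\infty\prec1,\qquad |z|_\infty\prec d^{-1/2}. \tag{B.2}$$

On $\Omega$, both $x$ and $\sqrt d\,z$ have norm $O(\sqrt d)$ and are Lipschitz in $\theta_0$, with constants depending on the word. Each coordinate of $z$ has a symmetric law, so concentration gives the second bound.

For the first bound, we induct on the length of the word. We show at the same time that any flip, denoted by a prime, gives $|x-x'|\prec1$ and $|z-z'|\prec d^{-1/2}$. Multiplication by $Q$, $V_l$, or $V_l^\top$ preserves these bounds. So does $x\mapsto d^{-1}\Phi_l^\top x$, because a flip changes boundedly many rows of $\Phi_l$.

For $x=\Phi_lz$, the flip at $u$ gives $x_u+x_u'=\Phi_{l,u}\cdot(z-z')\prec1$. Both summands are within $O_\prec(1)$ of their common median, so $x_u\prec1$. For any flip, $x-x'$ agrees with $\Phi_l(z-z')$ outside boundedly many coordinates, each of which is $O_\prec(1)$. This completes the induction.

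**B.2 Stability of the Feature Gradients.** Let $\mathcal X=\{(x,z):|x|_\infty\le1,\ |z|_\infty\le d^{-1/2}\}$ and $\Lambda_l(\theta;x,z)=\nabla_\theta(x^\top Z_l(\theta)z)$.

**Lemma 3.** *The following bounds hold simultaneously for all arguments in $\mathcal X$ and all $\theta$ with $|\theta-\theta_0|\le C\sqrt d$.*

*(i) $|\Lambda_l(\theta;x,z)-\Lambda_l(\theta_0;x,z)|\prec1$.*

*(ii) The $V$-blocks of $\Lambda_l(\theta_0;x,z)$ have operator norm $O_\prec(1)$, and the rows of its $W$-block have norm $O_\prec(1)$.*

*(iii) $\Lambda_l(\theta_0;x,z)\cdot\Lambda_j(\theta_0;x',z')=\mathbf 1_{l=j}(z\cdot z')\,x^\top\Xi_lx'+O_\prec(\sqrt d)$.*

*Proof.* First fix $(x,z)$. The backward signals are

$$D_l=\psi_l'(H_l)\circ xz^\top,\qquad Y_j=A^\top D_{j+1}V_{j+1}^\top,\qquad D_j=\phi'(H_j)\circ Y_j\quad(j<l).$$

The nonzero blocks of $\Lambda_l$ are $A^\top D_1$ and $d^{-1/2}\Phi_{j-1}^\top A^\top D_j$ for $2\le j\le l$. For $l\ge2$, we show by downward induction that

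$$\|D_j\|\prec1,\qquad |Y_j|_\infty\prec d^{-1/2}. \tag{B.3}$$

The matrix $\psi_l'(H_l)$ is Lipschitz on $\Omega$, and its mean has entries $O_\prec(d^{-1/2})$. A net argument bounds its norm by $O_\prec(\sqrt d)$, so $\|D_l\|\prec1$. Also, $D_l$ is $Cd^{-1/2}$-Lipschitz on $\Omega$.

Let $\Omega'\subset\Omega$ be the set where the bounds already proved hold with a factor $d^\varepsilon$. For $\theta\in\Omega$ and $\theta'\in\Omega'$, the differences between the two points satisfy

$$\begin{aligned}\|\Delta Y_j\|_F&\le C\|\Delta D_{j+1}\|_F+C\|D_{j+1}(\theta')\|\,\|\Delta V_{j+1}\|_F,\\ \|\Delta D_j\|_F&\le C\|\Delta Y_j\|_F+C|Y_j(\theta')|_\infty\|\Delta H_j\|_F.\end{aligned}$$

Thus the next matrix in the recursion changes by at most $Cd^{\varepsilon-1/2}|\theta-\theta'|$. Negating all neurons of layer $j$ negates $Y_j$ and $D_j$, so every linear functional of either has median zero. Apply equation A.1 to the part of $\Omega'$ where the functional is nonpositive. For the signed entries of $Y_j$, take $s=d^\varepsilon$. For the bilinear forms of $D_j$ on two nets, take $s=C\sqrt d$. This proves equation B.3.

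For each $(x,z)$, we now have a set $\Omega'$ of overwhelming probability on which statement ii holds with a factor $Cd^\varepsilon$, and

$$|\Lambda_l(\theta;x,z)-\Lambda_l(\theta';x,z)|\le Cd^{\varepsilon-1/2}|\theta-\theta'|\qquad(\theta\in\Omega,\ \theta'\in\Omega'). \tag{B.4}$$

For $l=1$, both facts follow directly from the formula for $D_1$.

Take a $d^{-2}$-net of $\mathcal X$, of size $e^{O(d\log d)}$. By equation A.1, with overwhelming probability $\theta_0$ is within $d^{1/2+\varepsilon}$ of the set $\Omega'$ of every net point. Equation B.4 gives statements i and ii on the net. They extend to $\mathcal X$ because $\Lambda_l$ is bilinear and $|\Lambda_l|\le C|x||z|$.

The same argument shows that the inner product in statement iii is uniformly within $O_\prec(\sqrt d)$ of its median, and that its median is within $O_\prec(1)$ of its mean. By signed permutations, the mean is zero if $j\ne l$. If $j=l$, it is $(z\cdot z')\,x^\top\hat\Xi x'$, where $\hat\Xi_{uv}=\mathbb E[\nabla_\theta Z_{l,u1}\cdot\nabla_\theta Z_{l,v1}]$.

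For far $u,v$, the two $W$-gradients have disjoint supports, and the flip at $u$ negates the product of the $V$-gradients. Hence $\hat\Xi_{uv}=0$. On the remaining pairs, equation A.2 gives $\hat\Xi_{uv}=(\Xi_l)_{uv}+O_\prec(d^{-1/2})$. □

**B.3 Comparison with Gradient Flow.** Lift the $i$th Euler iterate to the parameter vector

$$\hat\theta^i=\big(W(0),\sqrt d\,V^i\big)+\eta\sum_{s<i}\sum_l\Lambda_l(\theta_0;P_l^\top r^s,\beta_l^s).$$

Then $|\hat\theta^i-\theta_0|\le C\sqrt d$. By equation B.2 and lemma 3(ii), its weight matrices $\hat V$ satisfy $\|\hat V_l-V_l^i\|\prec d^{-1/2}$. We claim that

$$\mathcal R=Z_l(\hat\theta^i)-Z_l(\theta_0)-\Xi_lP_l^\top U_l^i\qquad\text{satisfies}\qquad\|\mathcal R\|\prec d^{1/3}. \tag{B.5}$$

First, $x^\top\mathcal Rz\prec\sqrt d$ uniformly on $\mathcal X$. Indeed, lemma 3(i) lets us replace the increment of $x^\top Z_lz$ by $\Lambda_l(\theta_0;x,z)\cdot(\hat\theta^i-\theta_0)$. The matrices $V^i-V(0)$ have bounded nuclear norm, so they contribute $O_\prec(\sqrt d)$ by lemma 3(ii). The remaining terms give $x^\top\Xi_lP_l^\top U_l^iz+O_\prec(\sqrt d)$ by lemma 3(iii).

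Second, all rows and columns of $\mathcal R$ have norm $O_\prec(1)$. For $\Xi_lP_l^\top U_l^i$, this follows from equation B.2. Let $\Delta$ denote the increment from $\theta_0$ to $\hat\theta^i$. The rows of $\Delta H_1$ are bounded by lemma 3(ii), and

$$\Delta H_{l+1}=A\,\Delta\Phi_l\,\hat V_{l+1}+A\Phi_l(\theta_0)(\hat V_{l+1}-V^i_{l+1})+\eta\sum_{s<i}A\Phi_l(\theta_0)\,d^{-1}g_l^s\,\beta_{l+1}^{s\top}.$$

Induction and equation B.2 bound the rows of all three terms.

For the columns, consider the set where equation B.2 and lemma 3 hold with a factor $d^\varepsilon$. Two initializations in this set at distance at most $d^\varepsilon$ have lifts at distance at most $Cd^{3\varepsilon}$, by lemma 3(i) and the Lipschitz property of the iterates. By equation A.1, each column norm of $\Delta Z_l$ exceeds its median by at most $O_\prec(1)$. The column norms are exchangeable, and their squares sum to at most $Cd$ on $\Omega$, so this median is bounded.

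The leading unit singular vectors of $\mathcal R$ therefore have entries $O_\prec(1)/\|\mathcal R\|$. Rescaling them to lie in $\mathcal X$ gives $\|\mathcal R\|^3\prec d$, which is equation B.5.

By its energy identity, the true flow stays within $C\sqrt d$ of $\theta_0$. By equation 3.3, its velocity is

$$\sum_l\Lambda_l(\theta;P_l^\top r,\beta_l)+\big(0,(d^{-1/2}g_l\beta_{l+1}^\top)_l\big),$$

where $r$ and $g_l$ are computed with $P_lZ_l(\theta)$ in place of $E_l$. The quotient $(\hat\theta^{i+1}-\hat\theta^i)/\eta$ is the same expression with the Euler quantities and with $\Lambda_l$ evaluated at $\theta_0$. By lemma 3(i) and equation B.5, the two differ by at most $C|\theta-\hat\theta^i|+O_\prec(d^{1/3})$. Gronwall's inequality and equation B.5 give $|f_t-\bar f_t|\le C\eta\sqrt d+O_\prec(d^{1/3})$. Let $d\to\infty$ and then $\eta\to0$. □

## Appendix C: Proof of Theorem 1

We analyze equation 4.3, writing $\gamma=n/d=\delta^{-2}$. Divide $y,r,\bar f,E_l,U_l$ by $\sqrt n$ and $e_l,g_l$ by $n$. Then $|y|=1$ and $\dot V_{l+1}=\gamma g_l\beta_{l+1}^\top$. Until the last step, we restrict all node indices to $S$ and write $f$ for $\bar f$.

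Let $E=[E_1,\dots,E_L]$, $F=E(0)$, and $m_l=E_l^\top y$. The vectors $\beta,e,m$ stack their $L$ blocks. Recall that $\lambda_l=\kappa_l/\sigma_l$, where now $\kappa_l=y^\top K_ly$.

All statements hold with probability tending to one as $d\to\infty$. Constants are independent of $d$ and $\gamma$, and $o(1)$ denotes a bound that tends to zero as $\gamma\to\infty$.

Put $C_1=2\max(1,\max_l\|K_l\|)$. For every product $Q$ of $|Q|$ of the matrices $K_l$,

$$|F_l^\top Qy|+\|F_l^\top QF_j\|\le C\delta\,C_1^{|Q|}\quad(j\ne l),\qquad \|F_l^\top F_l-\sigma_lI\|\le C\delta. \tag{C.1}$$

Lemma 2 gives this for the finitely many products with $2^{-|Q|}\ge\delta$, and it is trivial for the others.

Define the gain $\mathcal E=\frac12(1-|r|^2)=m\cdot\beta-\frac12|f|^2$, and let $h_l=g_l\cdot\beta_l$. Direct calculation gives

$$\dot{\mathcal E}=\sum_l|\beta_l|^2r^\top K_lr+\gamma\sum_l|g_l|^2|\beta_{l+1}|^2,\qquad \|\dot V_l\|_*\le(\gamma\dot{\mathcal E})^{1/2}, \tag{C.2}$$

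$$h_l=\sum_{j\le l}e_j\cdot\beta_j,\qquad h_L=\mathcal E-\tfrac12|f|^2,\qquad \frac d{dt}\|V_{l+1}\|_F^2=2\gamma h_l. \tag{C.3}$$

**C.1 The Initial Collapse.** Let $t_0=\delta^{3/2}$. We show that

$$\|V_l(t_0)\|\le C,\qquad \big(\tfrac L2\lambda_0-o(1)\big)\delta^2\le\mathcal E(t_0)\le C\delta^2. \tag{C.4}$$

The residual decreases, so $|\beta|\le C|f|\le C$ as long as $E$ is well conditioned. By continuity, throughout $[0,t_0]$,

$$\|E-F\|\le Ct_0,\qquad m=m(0)+o(\delta),\qquad e_l=-\sigma_l\beta_l+O(\delta),\qquad \mathcal E\le C\delta^2.$$

While $\mathcal E<0$, equation C.3 gives $|g_L||\beta|\ge|f|\sqrt{2|\mathcal E|}$, and hence $\dot{\mathcal E}\ge c\gamma|\mathcal E|$. In this period, $|\mathcal E|\le Ce^{-c\gamma t}$ and $\|\dot V_l\|_*\le C\dot{\mathcal E}/\sqrt{|\mathcal E|}$. After it, the Cauchy–Schwarz inequality bounds the length of the path of $V$ up to $t_0$ by $C(t_0\gamma\delta^2)^{1/2}=o(1)$. For fixed $s\ge0$, the length between $s/\gamma$ and $t_0$ is thus at most $Ce^{-cs}+o(1)$. In particular, $\|V_l\|\le C$.

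By Gronwall's inequality, $V(s/\gamma)=V^\circ+o(1)$, where $V^\circ$ is obtained by running the flow with $e_l=-\sigma_l\beta_l$ exactly. The matrices $V^\circ$ depend only on $V(0)$ and differ from it by a bounded Frobenius norm.

Let $\mathbf V$ be the linear map $b\mapsto\beta$, and put $v=\mathbf V(0)^\top m(0)$. Equation 3.3 and lemma 2 give $|v|^2=(y^\top\Gamma_{L+1}y+o(1))\delta^2$. Given $V(0)$, the vector $m(0)$ is odd and $Cn^{-1/2}$-Lipschitz in $W$, so its second moment matrix is at most $C\delta^2I/d$. Hence $(\mathbf V^\circ-\mathbf V(0))v=o(\delta)$. Since $s$ is arbitrary, $\mathbf V(t)v=\mathbf V(0)v+o(\delta)$ on $[t_0/2,t_0]$.

On this interval, $|\mathcal E|\le C\delta^2$. By equation C.2, it contains a time at which $|g_L|^2\le C\delta^4/t_0=o(\delta^2)$. The gain is strongly concave in $b$, with gradient $g_L$, so at that time it is within $o(\delta^2)$ of its maximum over $b$. Optimizing over multiples of $v$ bounds this maximum below by

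$$(1-o(1))\frac{|v|^2}{2\sum_l4^{L-l}\sigma_l}.$$

This proves equation C.4. Note that $\lambda_0\ge c$ by equation 3.5.

**C.2 Convergence and A Priori Bounds.** For $t\ge t_0$, equation C.3 gives $\mathcal E\le|g_L|^2+(1+\|E\|^2)|\beta|^2$. Therefore $\mathcal E(1-2\mathcal E)\le C(1+\|E\|^2)\dot{\mathcal E}$, and

$$\|\dot U_l\|\le C\dot{\mathcal E}^{1/2}\le C(1+\|E\|)\frac{\dot{\mathcal E}}{\sqrt{\mathcal E(1-2\mathcal E)}}.$$

The last fraction has a bounded integral. It follows that, for all $t'\ge t\ge t_0$,

$$\|E\|\le C,\qquad \dot{\mathcal E}\ge c\,\mathcal E(1-2\mathcal E),\qquad \|U_l(t')-U_l(t)\|\le C|r(t)|. \tag{C.5}$$

Let $c_1^2=\frac12\min_l\sigma_l/(\|K_l\|\|K_l^{-1}\|)$, and fix a small $\varepsilon$. Let $\tau$ be the first time after $t_0$ at which $|r|=\varepsilon$ or the least singular value of $E$ equals $c_1/2$. From here through section C.4, constants may depend on $\varepsilon$. Equation C.5 gives $\tau\le C\log\gamma$.

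Put $\rho=\sqrt{\mathcal E}$. On $[t_0,\tau]$, we have $\rho\ge c\delta$, $\dot\rho\ge c\rho$, and $|\beta|\le C\dot{\mathcal E}^{1/2}\le C\dot\rho$. We also have $c|\beta|^2\le|f|^2\le2m\cdot\beta$ and $\rho^2\le m\cdot\beta$. Together these give

$$\int_0^t|\beta|+\int_{t_0}^t\rho+\|E-F\|+|f|+|e|\le C\rho,\qquad |\beta|\asymp|m|\asymp\rho. \tag{C.6}$$

Since $|\dot m|\le C|m|$, we obtain $\rho\le C\delta e^{Ct}$. Either stopping condition forces $\rho(\tau)\ge c$, so $\tau\ge c\log\gamma$.

Next, let $h_*=\max_l|h_l|$. Either $|h_L|\ge h_*/2$, or some $l<L$ has $|h_l|\ge h_*/2$ and $|h_{l+1}-h_l|\ge h_*/(2L)$. In the second case,

$$h_*^2\le4L\,|g_l||\beta_l|\,|e_{l+1}||\beta_{l+1}|\le C\rho^2\delta\,\dot{\mathcal E}^{1/2}.$$

The same bound holds in the first case, because $h_*\le C\rho^2$ and $h_*\le C\rho|g_L|$. Thus $h_*\le C(\delta\rho)^{1/2}\dot\rho$.

For increments from $t_0$, we have $\|\Delta V_l\|_F^2\le\Delta(\|V_l\|_F^2)+C\|\Delta V_l\|_*$ and $\|\Delta V_l\|_*\le C\rho/\delta$. With equation C.3, this yields

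$$\int_{t_0}^th_*\le C\delta^{1/2}\rho^{3/2},\qquad \|V_l\|^2\le C(\rho/\delta)^{3/2}. \tag{C.7}$$

Finally, $r^\top K_lr=\kappa_l+O(\rho)$ and $|f|^2=\sum_l\sigma_l|\beta_l|^2+O(\rho^3)$. For bounded $\alpha\ge0$, we have $2\alpha h_L\le\gamma|g_L|^2+C\delta^2\rho^2$. Equations C.2 and C.3 then give

$$\dot{\mathcal E}\ge(2\alpha-C\rho)\mathcal E+\sum_l\sigma_l(\lambda_l-\alpha)|\beta_l|^2. \tag{C.8}$$

In particular, $\rho\ge c\delta\exp(t\min_{l\ge1}\lambda_l)$.

**C.3 A Leading Layer Keeps Its Lead.** Fix $l$, and put $B_l(t)=\int_0^t|\beta_l|$ and $a_l(t)=\sup_QC_1^{-|Q|}|F_l^\top Qr(t)|$. The residual satisfies

$$r(t)=y-F\beta(t)-\sum_jK_j\int_0^t\big(\beta_j(t)\cdot\beta_j(s)\big)\,r(s)\,ds.$$

By equation C.1, $a_l\le C\delta+C|\beta_l|+C|\beta|\int_0^t|\beta|a_l$. Since $|\beta|$ and its integral are bounded on $[0,\tau]$, Gronwall's inequality gives

$$\int_0^t|\beta|\,a_l\le C(\delta+B_l(t)). \tag{C.9}$$

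For $t\ge t_0$, it follows that $F_l^\top r=-\sigma_l\beta_l+O(\delta+\rho B_l)$. Also, $e_l=F_l^\top r+\int_0^t\beta_l(s)\,r(s)^\top K_lr(t)\,ds$. Hence $|e_l+\sigma_l\beta_l|\le C\delta+(\kappa_l+C\rho)B_l$. Taking the inner product with $\beta_l$ and using $|e_l\cdot\beta_l|\le2h_*$, we get

$$\dot B_l=|\beta_l|\le(\lambda_l+C\rho)B_l+C\delta+C\sqrt{h_*}. \tag{C.10}$$

Let $\lambda'$ be the largest score of a layer other than $k$, and define

$$\lambda=\lambda'+\min(\nu/2,\lambda'/8),\qquad M(t)=\max_{t_0\le s\le t}\ \delta^{-1}e^{-\lambda s}\rho(s)\ \ge c.$$

By equation C.7, the $L^2[t_0,t]$ norm of $\sqrt{h_*}$ is at most $C\delta M(t)^{3/4}e^{\lambda t}$. Integrate equation C.10, using $\int\rho\le C$ and the Cauchy–Schwarz inequality on unit intervals. For $l\ne k$, this gives

$$B_l(t)+\|\beta_l\|_{L^2[t_0,t]}\le C\delta\,M(t)^{3/4}e^{\lambda t}. \tag{C.11}$$

Call $t$ a *record time* if the maximum defining $M(t)$ is attained at $t$. Suppose $t$ is a record time and $t'\in[t,\tau]$ satisfies $M(t')\le2M(t)$. Integrating equation C.8 with $\alpha=\lambda_k$ and using equation C.11 gives

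$$4M(t)^2\ge c\,e^{2(\lambda_k-\lambda)(t'-t)}\big(M(t)^2-CM(t)^{3/2}\big).$$

So there is a constant $M_0$ such that, after any record of size at least $M_0$, the value of $M$ doubles within a bounded time unless $\tau$ comes first.

Section C.4 shows that $M(T)\ge M_0$ for a constant $T$. Since $\tau\ge c\log\gamma$, it follows that $M(\tau)\to\infty$ as $\gamma\to\infty$. The last doubling occurs within a bounded time of $\tau$, so $\delta M(\tau)e^{\lambda\tau}\le C$. Equation C.11 now gives

$$B_l(\tau)\le CM(\tau)^{-1/4}=o(1)\qquad(l\ne k). \tag{C.12}$$

**C.4 The Best Layer Takes the Lead.** Suppose $M(T)<M_0$. We derive a contradiction when first $T$ and then $\gamma$ are large. In this section, constants do not depend on $T$, although the terms $o(1)$ may.

Divide $\beta,m,e,g_l,\rho$ by $\delta$, and $\mathcal E,h_l$ by $\delta^2$. Let $J(t)=\int_{t_0}^t\sum_{l=2}^L\|\dot V_l\|_F^2$. On $[t_0,T]$, we have $\rho\le M_0e^{\lambda t}$ and

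$$\begin{gathered}\dot m_l=\kappa_l\beta_l+o(1),\qquad e_l=m_l-\sigma_l\beta_l+o(1),\qquad \dot V_{l+1}=g_l\beta_{l+1}^\top\quad(l<L),\\ \dot{\mathcal E}\ge\sum_l\kappa_l|\beta_l|^2+\dot J-o(1),\qquad \int_{t_0}^T|h_L|=o(1).\end{gathered} \tag{C.13}$$

The last relation follows from $\int|g_L|^2\le\delta^2\mathcal E(T)$.

*Condition c.* Put $\mathcal N=\sum_l|m_l|^2/(2\kappa_l)\asymp\mathcal E$. Then $\dot{\mathcal N}=m\cdot\beta+o(1)$, where $m\cdot\beta=2\mathcal E-h_L$. The Cauchy–Schwarz inequality gives $\dot{\mathcal E}\ge(m\cdot\beta)^2/(2\mathcal N)-o(1)$. Up to errors with integral $o(1)$, therefore,

$$\dot{\mathcal E}/\mathcal E\ \ge\ 2\mathcal E/\mathcal N\ =\ \dot{\mathcal N}/\mathcal N.$$

Thus $\mathcal E/\mathcal N$ decreases by at most $o(1)$. By lemma 2 and $\Sigma_l\preceq K_l$, we have $\mathcal N(t_0)\le L/2+o(1)$. Equation C.4 gives $\mathcal E/\mathcal N\ge\lambda_0-o(1)$, and so $\rho\ge ce^{\lambda_0t}$. Since $\lambda_0\ge\lambda+\nu/2$, this is a contradiction.

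The other conditions use two further estimates. We have

$$\sum_l\frac{|e_l|^2}{2\sigma_l}=\sum_l\frac{|m_l|^2}{2\sigma_l}-\mathcal E+o(1).$$

The derivative of the two main terms on the right is at most $\sum_l\lambda_l\,e_l\cdot\beta_l-\dot J+o(1)$. Summing by parts with equation C.3 and integrating gives

$$c|e|^2+J\le C+\sum_{l<L}(\lambda_l-\lambda_{l+1})\int_{t_0}^th_l. \tag{C.14}$$

Also, solving $\dot m_k=\lambda_k(m_k-e_k)+o(1)$ backward from $t'\le T$ gives

$$|m_k(t)|\le Ce^{\lambda_kt-(\lambda_k-\lambda)t'}+C\int_t^{t'}e^{-\lambda_k(s-t)}|e_k(s)|\,ds+o(1). \tag{C.15}$$

*Condition b.* Here $k=L$. For $l<L$,

$$-2\int_{t_0}^th_l=-\Delta(\|V_{l+1}\|_F^2)\le C\|\Delta V_{l+1}\|_*\le C\sqrt{tJ}.$$

Equation C.14 gives $|e|^2+J\le C(1+t)$, and hence $\|V_l\|\le C(1+t)$ for $l\le L$. For $t\le cT$, equation C.15 with $t'=T$ bounds $|m_L|$, and therefore $|\beta_L|$, by $C\sqrt{1+t}$. Thus $|\beta|\le C(1+t)^L$, which contradicts $|\beta|\asymp\rho\ge ce^{ct}$.

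*Condition a.* The case $k=2$ falls under condition b, so let $k=1$. Put $\alpha=3\lambda/4\le\frac{27}{32}\lambda_2$. Equations C.7 and C.14 give $|e|+\sqrt J\le Ce^{\alpha t}$. For $t\le T'=cT$, equation C.15 gives $|m_1|+|\beta_1|\le Ce^{\alpha t}$. Since $|\beta|\ge ce^{\lambda_2t}$, we have $|\beta_2|\ge ce^{\lambda_2t}$ on $[C,T']$.

Now $\dot J=|e_1|^2|\beta_2|^2$, so on this interval $\int_t^{T'}|e_1|\le Ce^{-(\lambda_2-\alpha)t}$. Apply equation C.15 again, with $t'=T'$ and $t=cT'$. At this time,

$$|m_1(t)|\le Ce^{-cT}+o(1). \tag{C.16}$$

We show that $m_1$ cannot be this small. For a unit vector $\xi$, equation C.13 gives

$$\frac d{dt}\Big(|V_2^\top\xi|^2-\frac{(\xi\cdot m_1)^2}{\kappa_1}\Big)=-2\sigma_1(\xi\cdot\beta_1)^2+o(1)\le o(1).$$

On $[0,t_0]$, the relation $e_1=-\sigma_1\beta_1+O(\delta)$ from section C.1 shows that $|V_2^\top\xi|^2$ increases by at most $C\gamma\delta t_0=o(1)$. Hence

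$$|m_1(t)|^2\ge(\xi\cdot m_1(0))^2-\kappa_1|V_2(0)^\top\xi|^2-o(1). \tag{C.17}$$

Let $\Pi$ project onto the left singular vectors of $V_2(0)$ with singular values at most $s$. The empirical distribution of these singular values tends to the quarter-circle law on $[0,2]$ (Marchenko & Pastur, 1967), so $\Pi$ has rank at least $csd$. Its range is uniformly distributed and independent of $m_1(0)$, which depends only on $W$. By lemma 2 and assumption 3, $|m_1(0)|\ge c$, so $|\Pi m_1(0)|^2\ge cs$.

Taking $\xi$ parallel to $\Pi m_1(0)$ makes the right side of equation C.17 at least $cs-Cs^2-o(1)$. For a small constant $s$, this contradicts equation C.16. Equation C.12 is now proved under all three conditions.

**C.5 The Prediction on Test Nodes.** For $l\ne k$, equation C.12 gives $E_l(\tau)=F_l+o(1)$. By equations C.1 and C.9,

$$F_l^\top E_k(\tau)=F_l^\top F_k+\int_0^\tau F_l^\top K_kr\,\beta_k^\top\,dt=o(1).$$

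Differentiation shows that

$$\gamma E_k^\top K_k^{-1}E_k-V_{k+1}V_{k+1}^\top+V_k^\top V_k$$

is constant, with the last term omitted when $k=1$. Equation C.7 gives $\|V_l\|^2=o(\gamma)$, so $E_k^\top K_k^{-1}E_k=F_k^\top K_k^{-1}F_k+o(1)$ at time $\tau$. The least singular value of $E(\tau)$ is therefore at least $c_1$. Hence $|r(\tau)|=\varepsilon$.

The constants in equation C.5 do not depend on $\varepsilon$. For small $\varepsilon$, the matrix $E$ thus stays well conditioned after $\tau$. For all $t\ge\tau$, and with $C'$ independent of $\varepsilon$,

$$|r|\le\varepsilon,\qquad |\beta|\le C',\qquad \|U_l\|\le C'\varepsilon+o(1)\quad(l\ne k).$$

Now restore all $N$ nodes. The columns of $U_k$ are supported on $S$, so $(I-\mathcal M_k)K_kU_k=0$. Consequently,

$$\bar f-\mathcal M_ky=-\mathcal M_kr+(I-\mathcal M_k)\sum_{l\ne k}K_lU_l\beta_l+(I-\mathcal M_k)F\beta.$$

The first two terms have norm $O(\varepsilon)+o(1)$. For a deterministic unit vector $x$, lemma 2 gives $|F^\top(I-\mathcal M_k)^\top x|\le C\delta$. Lemma 1 then proves equation 4.2, after decreasing $\varepsilon$ by a constant factor.

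Finally, $n^{-1/2}|f_t|$ is bounded on an event of overwhelming probability and has moments polynomial in $d$. We may therefore take expectations in equation 4.2. Choosing $x$ parallel to $\mathbb Ef_t-\mathcal M_ky$ proves equation 4.1. □
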